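# Hub Selection with False Discovery Rate Control on General Sparse Graphs, and Optimal Cramér-Type Comparison Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The StarTrek filter of Zhang and Lu selects nodes of large degree in a Gaussian graphical model. Its false discovery guarantee was proved for graphs that split into many components and contain a fraction $\gg n^{-1/8}$ of strong hubs, with $\log^{25}d=o(n)$. We prove the same guarantee for every well-conditioned $s$-sparse precision matrix, assuming only that $s\log^{3/2}d=o(\sqrt n)$ and that the number of strong hubs diverges. The last condition cannot be dropped for control of the false discovery proportion (FDP). With no signal condition at all, the filter still controls the false discovery rate (FDR) at all nominal levels outside a set of vanishing measure, and a small modification controls the FDP at every level. We also find the optimal order of both Cramér-type Gaussian comparison bounds behind the original analysis.

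## 1. Introduction

In gene networks, brain networks and social networks, the nodes with many neighbours are often the objects of interest. Suppose that $X_1,\dots,X_n$ are i.i.d. $N_d(0,\Theta^{-1})$. Two nodes $j\ne k$ are adjacent when $\Theta_{jk}\neq0$, and each column of $\Theta$ has at most $s$ nonzero entries. A *hub* is a node of degree at least $k_\tau$. Let $\mathcal H_0$ be the set of the other nodes and $d_0=|\mathcal H_0|$. For a selected set $\hat S$, put
$$\mathrm{FDP}=\frac{|\hat S\cap\mathcal H_0|}{|\hat S|\vee1},\qquad \mathrm{FDR}=\mathbb E[\mathrm{FDP}].$$

Zhang and Lu [22] introduced the StarTrek filter for this problem. Their Theorem 5.2 gives $\mathrm{FDP}\le qd_0/d+o_P(1)$ at nominal level $q$, and the corresponding FDR bound, provided that
$$\frac{\log d}{\rho}\Big(\frac{\log^{19/6}d}{n^{1/6}}+\frac{\log^{11/6}d}{\rho^{1/3}n^{1/6}}+\frac{s\log^3d}{\sqrt n}\Big)\to0,\qquad \frac{\log d}{\rho d_0}+\frac{|S|\log^2d}{\rho d_0^2p}\to0.\tag{1.1}$$
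Here $\rho$ is the fraction of strong hubs and $p$ is the number of connected components. The set $S$ consists of quadruples of nodes, and it contains $(j,k,k,j)$ for every non-adjacent pair $j,k\in\mathcal H_0$. For fixed $k_\tau$, (1.1) therefore forces $\rho\gg n^{-1/8}$, $\log^{25}d=o(n)$ and $p\gg\log^2d$. In particular, no connected graph is covered.

Their analysis rests on a comparison of centered Gaussian vectors $U,V\in\mathbb R^d$:
$$\sup_{0\le t\le C_0\sqrt{\log d}}\Big|\frac{\mathbb P(\|U\|_\infty>t)}{\mathbb P(\|V\|_\infty>t)}-1\Big|=O\Big(\min\Big\{\Delta_\infty^{1/2}\log^{5/2}d,\ \frac{\Delta_0\log d}{p}\Big\}\Big).\tag{1.2}$$
Here $\Delta_\infty$ and $\Delta_0$ are the entrywise maximum norm and $\ell_0$ norm of $\Sigma^U-\Sigma^V$. The second rate assumes $p$ common independent blocks and correlations bounded in absolute value by some $\sigma_0<1$.

Which of these restrictions are needed? We make three contributions.

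First, we remove the dependence and connectivity conditions from (1.1), and replace the rest by $s\log^{3/2}d=o(\sqrt n)$ and a diverging *number* of strong hubs (Theorem 4.2). We bound the variance of the number of false discoveries directly, so covariances between pairs of tests never have to be estimated.

Second, with no assumption on the hubs, we prove FDR control for the unmodified filter outside a set of levels of vanishing measure (Theorem 4.4). The number of discoveries may now be bounded, so no law of large numbers is available. We use a resampling argument in its place.

Third, we replace the two rates in (1.2) by $(1+t)\sqrt{\Delta_\infty\log d}$ and $\Delta_0\,p^{-2/(1+\sigma_0)}(\log ep)^{-\sigma_0/(1+\sigma_0)}$. We lift the restriction on $t$ and prove matching lower bounds (Theorems 3.1 and 3.2).

### 1.1. Related work

Liu [16] controls the FDR for edges, switching to a conservative threshold when there are few discoveries; our modified filter borrows this device. Liang et al. [15] select general graph features, again under signal and dependence conditions. We know of no earlier weakening of (1.1) for StarTrek. Validity is not automatic, since the Benjamini–Hochberg procedure [2] can fail for correlated two-sided Gaussian tests [10].

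For arbitrary covariances, the Kolmogorov distance between Gaussian maxima is $O(\Delta_\infty^{1/2}\log d)$ [9]. The replication lemma of Chernozhukov and Chetverikov [7] turns this into a relative error $O(\Delta_\infty^{1/2}(\log d+t^2))$ when that quantity is small. This already has the right order at $t\asymp\sqrt{\log d}$, but it needs $t=o(\Delta_\infty^{-1/4})$. Theorem 3.1 also gives the right order at smaller and larger thresholds, and the exact range $t=o((\Delta_\infty\log d)^{-1/2})$. Under a correlation gap, Wu, Guo and Zhou [21] obtain a bound linear in $\Delta_\infty$. We use a version of their bound (Lemma B.2) and claim no novelty for it.

We also use the following known tools:

- Amit's spectral gap for the Gaussian Gibbs sampler [1];
- the leave-one-out identity for step-up tests [12], and conditioning on the part of the data independent of one statistic [13];
- Nazarov's normal cone argument [18];
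- the normal comparison method [19, 3, 14];
- softmax interpolation [6, 8]. We combine it with a moving threshold; a related cancellation appears in [4].

### 1.2. Outline

Section 2 recalls the filter. Section 3 states the comparison bounds and Section 4 the results on hub selection. Appendices A and B contain the proofs.

### 1.3. Notations

Write $\phi$ and $\bar\Phi$ for the standard normal density and upper tail, and $G_W(t)=\mathbb P(\|W\|_\infty>t)$. The $j$th column of a matrix $A$ is $A_j$, and $e_j$ is the $j$th basis vector. Put
$$L=\log d,\qquad\lambda=\sqrt{L/n},\qquad\delta_n=sL^{3/2}/\sqrt n+1/d.$$
Positive constants $c,C$ may change from line to line.

## 2. Methodology

### 2.1. StarTrek filter

Let $\hat\Sigma=n^{-1}\sum_iX_iX_i^\top$ and let $\hat\Theta$ be a pilot estimator. As in [22], define
$$\hat\Theta^{\rm d}_{jk}=\hat\Theta_{jk}-\frac{\hat\Theta_j^\top(\hat\Sigma\hat\Theta_k-e_k)}{\hat\Theta_j^\top\hat\Sigma_j},\qquad T_{jk}=\frac{\sqrt n\,|\hat\Theta^{\rm d}_{jk}|}{(\hat\Theta^{\rm d}_{jj}\hat\Theta^{\rm d}_{kk})^{1/2}},\qquad \hat Y_{i,jk}=\frac{\hat\Theta_j^\top(X_iX_i^\top\hat\Theta_k-e_k)}{(\hat\Theta_{jj}\hat\Theta_{kk})^{1/2}}.$$
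With i.i.d. standard normal multipliers $\xi_i$, the bootstrap tail for $E\subset[d]\setminus\{j\}$ is
$$\hat G_{j,E}(u)=\mathbb P_\xi\Big(\max_{k\in E}\Big|n^{-1/2}\sum_i\hat Y_{i,jk}\xi_i\Big|>u\Big).$$
Let $T_{j,(i)}$ be the $i$th largest of $(T_{jk})_{k\ne j}$, and let $E_j^{(i)}=\{k\neq j:T_{jk}\le T_{j,(i)}\}$. The p-value of node $j$ is
$$\alpha_j=\max_{i\le k_\tau}\hat G_{j,E_j^{(i)}}(T_{j,(i)})=\max_{|E|\ge d-k_\tau}\hat G_{j,E}\Big(\max_{k\in E}T_{jk}\Big).\tag{2.1}$$
The two forms agree. Indeed, each $E_j^{(i)}$ with $i\le k_\tau$ is allowed on the right. Conversely, any allowed $E$ has maximum $T_{j,(i)}$ for some $i\le k_\tau$, and then $E\subset E_j^{(i)}$.

The filter outputs $\hat S=\{j:\alpha_j\le qR/d\}$, where
$$R=\max\{0\le i\le d:\#\{j:\alpha_j\le qi/d\}\ge i\}=|\hat S|.$$
We also consider a modified output $\hat S^+\subset\hat S$. It equals $\hat S$ if $R\ge L$, and $\{j:\alpha_j\le q/(dL)\}$ otherwise. Unless stated otherwise, FDP and FDR refer to $\hat S$.

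## 3. Cramér-type comparison bounds for Gaussian maxima

Let $U,V\in\mathbb R^d$ be centered Gaussian vectors, possibly degenerate.

**Theorem 3.1 (maximum norm difference).** *If all coordinates of $U$ and $V$ have variance at least $1$, then for every $t\ge0$,*
$$\Big|\log\frac{G_U(t)}{G_V(t)}\Big|\le15(1+t)\sqrt{\Delta_\infty\log(2d)}+3(1+t)^2\Delta_\infty .$$
*Conversely, for all large $d$ and $0<\Delta\le1/L$, there are $U,V$ with unit variances and $\Delta_\infty=\Delta$ such that*
$$G_U(t)/G_V(t)\ge1+\tfrac12t\sqrt{\Delta L}\qquad\text{for }1\le t\le(\Delta L)^{-1/2}.$$

Any other positive lower bound on the variances is handled by rescaling.

**Theorem 3.2 ($\ell_0$ norm difference).** *Let $U,V$ have unit variances and correlations bounded in absolute value by $\sigma_0\in(0,1)$. Suppose both covariance matrices are block diagonal for a common partition into $p\ge1$ nonempty sets. Then, with $c,C$ depending only on $\sigma_0$,*
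$$\sup_{t\ge0}\Big|\frac{G_U(t)}{G_V(t)}-1\Big|\le C\Delta_0\min\Big\{p^{-\frac2{1+\sigma_0}}(\log ep)^{-\frac{\sigma_0}{1+\sigma_0}},\ d^{-c}\Big\}.$$
*For all large $p$ and every even $\Delta_0\in[2,2p]$, the first rate is attained up to a constant.*

These are the hypotheses of [22, Theorem 3.3]. The factor $\log d$ disappears and the exponent of $p$ exceeds one. The second rate shows that, under a correlation gap, bounded $\Delta_0$ gives a vanishing error even when $p=1$.

## 4. Discovering hub nodes in Gaussian graphical models

**Assumption 4.1.** The eigenvalues of $\Theta$ lie in $[1/r_0,r_0]$ with $r_0>1$, and $\max_j\|\Theta_j\|_0\le s$. With probability at least $1-\eta_n$,
$$\max_j\|\hat\Theta_j-\Theta_j\|_1\le K_0s\lambda,\qquad\max_j\|\hat\Theta_j-\Theta_j\|_2\le K_0\sqrt s\,\lambda .$$
The constants $r_0$ and $K_0$ are fixed.

These are the usual rates of the nodewise Lasso [20], with $\eta_n\to0$. They also follow from the CLIME bounds [5] used in [22], where $\|\Theta\|_1$ is assumed bounded.

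For a sufficiently large constant $C_*=C_*(r_0,K_0)$, define the strong hubs by
$$\mathcal B=\{j:\ |\Theta_{jk}|\ge C_*\lambda\text{ for at least }k_\tau\text{ indices }k\neq j\}.$$
Unlike in [22], a strong hub may also have weak edges.

**Theorem 4.2 (FDP/FDR control).** *Let Assumption 4.1 hold, $k_\tau\le d/2$, and $q\in[a,1-a]$ with $0<a<1/4$. There are $c,C$ depending only on $(a,r_0,K_0)$ such that the following hold when $\delta_n\le c$.*

*(i) For all $r\ge1$ and $\varepsilon\in(0,1)$,*
$$\mathbb P\big(\mathrm{FDP}>qd_0/d+\varepsilon+C\delta_n,\ R\ge r\big)\le\frac{C}{\varepsilon^3r}+\eta_n .$$

*(ii) With probability at least $1-\eta_n-d^{-10}$, $\mathcal B\subset\hat S^+\subset\hat S$. Hence, if $\delta_n,\eta_n\to0$ and $|\mathcal B|\to\infty$,*
$$\mathrm{FDP}\le q\frac{d_0}d+o_P(1),\qquad\mathrm{FDR}\le q\frac{d_0}d+C(\delta_n+\eta_n+|\mathcal B|^{-1/3}).$$

*(iii) With no condition on $\mathcal B$, the FDP of $\hat S^+$ exceeds $qd_0/d+\varepsilon+C\delta_n$ with probability at most $C/(\varepsilon^3L)+\eta_n$.*

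Condition (1.1) implies $\delta_n\to0$ and $\rho d\to\infty$. Thus part (ii) contains [22, Theorem 5.2], whose proof treats $k_\tau$ as a constant.

**Remark 4.3.** A bounded number of hubs does not suffice for the FDP statement in (ii); see [17] for the analogous fact for $t$-tests. Take $k_\tau=1$ and let all but a fixed number $m$ of nodes be isolated. Split the isolated nodes into a fixed number $M$ of nearly equal groups.

The statistics $\rho_{jk}$ of Appendix A are pairwise independent within a group and independent between groups. Each exceeds $\bar\Phi^{-1}(q/(4d^2))$ with probability of order $d^{-2}$. By the second moment method, with probability bounded away from zero every group contains an exceedance. By Lemmas A.1 and A.4, apart from an event of vanishing probability, each group then yields a false discovery. So $\mathrm{FDP}\ge M/(M+m)$ with probability bounded away from zero.

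The FDR behaves better. Write $\mathrm{FDR}(q)$ for its value at level $q$.

**Theorem 4.4 (FDR control without signals).** *If $\delta_n,\eta_n\to0$ and $k_\tau=o(d)$, then, uniformly over all models satisfying Assumption 4.1,*
$$\int_0^1\big(\mathrm{FDR}(q)-qd_0/d\big)_+\,dq\to0 .$$

In particular, for each $\varepsilon>0$, the levels at which $\mathrm{FDR}(q)>qd_0/d+\varepsilon$ have vanishing Lebesgue measure. Also, running the unmodified filter at an independent level drawn uniformly from $[(1-\varepsilon)q,q]$ gives $\mathrm{FDR}\le qd_0/d+o(1)$.

## 5. Discussions

For well-conditioned Gaussian models, the validity of StarTrek depends on the shape of the graph only through its sparsity. Three questions remain open. We have not removed the exceptional levels in Theorem 4.4, which may depend on $\Theta$. We do not claim that the condition $s\log^{3/2}d=o(\sqrt n)$ is optimal. Finally, our variance bound uses Gaussianity and does not cover the general graphical models of [22, Section 6].

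## References

1. Y. Amit. Convergence properties of the Gibbs sampler for perturbations of Gaussians. *Ann. Statist.* 24 (1996).
2. Y. Benjamini and Y. Hochberg. Controlling the false discovery rate. *JRSS B* 57 (1995).
3. S. Berman. Limit theorems for the maximum term in stationary sequences. *Ann. Math. Statist.* 35 (1964).
4. Optimal widths of simultaneous confidence intervals for high-dimensional means. arXiv:2612.47154.
5. T. Cai, W. Liu and X. Luo. A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *JASA* 106 (2011).
6. S. Chatterjee. An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424.
7. V. Chernozhukov and D. Chetverikov. High-dimensional moderate deviations and Gaussian bootstrap over rectangles. arXiv:2612.11551.
8. V. Chernozhukov, D. Chetverikov and K. Kato. Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *PTRF* 162 (2015).
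9. V. Chernozhukov, D. Chetverikov, K. Kato and Y. Koike. Improved central limit theorem and bootstrap approximations in high dimensions. *Ann. Statist.* 50 (2022).
10. E. Dobriban. The Benjamini–Hochberg procedure can fail to control the FDR for correlated two-sided Gaussian tests. arXiv:2607.12208.
11. X. Fang and Y. Koike. From $p$-Wasserstein bounds to moderate deviations. arXiv:2205.13307.
12. J. Ferreira and A. Zwinderman. On the Benjamini–Hochberg method. *Ann. Statist.* 34 (2006).
13. W. Fithian and L. Lei. Conditional calibration for false discovery rate control under dependence. *Ann. Statist.* 50 (2022).
14. W. Li and Q.-M. Shao. A normal comparison inequality and its applications. *PTRF* 122 (2002).
15. J. Liang, Y. Liu, D. Zhou, S. Zhang and J. Lu. The wreaths of KHAN. arXiv:2403.12284.
16. W. Liu. Gaussian graphical model estimation with false discovery rate control. *Ann. Statist.* 41 (2013).
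17. W. Liu and Q.-M. Shao. Phase transition and regularized bootstrap in large-scale $t$-tests with false discovery rate control. *Ann. Statist.* 42 (2014).
18. F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Lecture Notes in Math.* 1807 (2003).
19. R. Plackett. A reduction formula for normal multivariate integrals. *Biometrika* 41 (1954).
20. S. van de Geer, P. Bühlmann, Y. Ritov and R. Dezeure. On asymptotically optimal confidence regions and tests for high-dimensional models. *Ann. Statist.* 42 (2014).
21. W. Wu, X. Guo and W.-X. Zhou. Cramér-type Gaussian and bootstrap approximations for maxima of self-normalized sums. arXiv:2612.20356.
22. L. Zhang and J. Lu. StarTrek: combinatorial variable selection with false discovery rate control. *Ann. Statist.* 52 (2024); arXiv:2108.09904.

## Appendix A. Proofs for FDR control

Put $\pi_0=d_0/d$ and $\zeta=sL/\sqrt n$. Then $\zeta\sqrt L=s\lambda L\le\delta_n$ and $L^3\le n$.

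Let $\Omega_{jk}=\Theta_{jk}/\sqrt{\Theta_{jj}\Theta_{kk}}$ and $\kappa=r_0^2$. The eigenvalues of $\Omega$ lie in $[1/\kappa,\kappa]$. Hence $\sum_k\Omega_{jk}^2\le\kappa$, and $|\Omega_{jk}|\le\sigma_0:=1-1/\kappa$ for $j\ne k$. Let $N_{0j}=\{k:\Theta_{jk}=0\}$. For $j\in\mathcal H_0$ we have $|N_{0j}|\ge d-k_\tau\ge d/2$.

The vectors $Z_j=(\Theta_j^\top X_i/\sqrt{\Theta_{jj}})_{i\le n}$ have joint covariance $\Omega\otimes I_n$. In particular, $Z_j$ is independent of $(Z_k)_{k\in N_{0j}}$. Define
$$\hat\Omega_{jk}=\frac{\langle Z_j,Z_k\rangle}n,\quad T^*_{jk}=\sqrt n\,|2\Omega_{jk}-\hat\Omega_{jk}|,\quad z_{jk}=\frac{\langle Z_j,Z_k\rangle}{\|Z_j\|_2},\quad\rho_{jk}=\frac{\sqrt n\,|\langle Z_j,Z_k\rangle|}{\|Z_j\|_2\|Z_k\|_2}.$$
Conditioning on $Z_j$ shows that $(z_{jk})_{k\in N_{0j}}$ is exactly Gaussian, with covariance $(\Omega_{kl})_{k,l\in N_{0j}}$. For $j\in\mathcal H_0$, let $G_j$ be the tail of its maximum norm, and set
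$$u_j(\alpha)=G_j^{-1}(\alpha),\qquad M_j=\max_{k\in N_{0j}}\rho_{jk},\qquad Q(\alpha)=\#\{j\in\mathcal H_0:M_j\ge u_j(\alpha)\}.$$
A union bound gives $u_j(\alpha)\le C\sqrt L$ for $\alpha\ge d^{-2}$. The events $\mathcal A\subset\mathcal A_0$ below are those of Lemma A.1.

### A.1. Proof of Theorem 4.2

We first show that, for a constant $C_1$, on $\mathcal A$,
$$\#\{j\in\mathcal H_0:\alpha_j\le\alpha\}\le Q(e^{C_1\delta_n}\alpha)\qquad\text{for all }\alpha\in[d^{-2},1-a].\tag{A.1}$$
Let $\alpha'=e^{C_1\delta_n}\alpha$, which is at most $1-a/2$ if $c$ is small, and let $u=u_j(\alpha')$. If $M_j<u$, then $\max_{k\in N_{0j}}T_{jk}\le u+C\zeta$ by Lemma A.1. By (2.1) and Lemmas A.1(c), B.2 and B.1,
$$\alpha_j\ge\hat G_{j,N_{0j}}(u+C\zeta)\ge e^{-C\delta_n}G_j(u+C\zeta)\ge e^{-C'\delta_n}\alpha' .$$
The constant $C'$ does not depend on $C_1$, so the choice $C_1=2C'$ proves (A.1).

(i) We may assume $r\le d$. Consider those points $\beta_i=qe^{C_1\delta_n}(1+\varepsilon)^{-i}$, $i\ge0$, that are at least $qr/d$. By Lemma A.3 and Chebyshev's inequality,
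$$Q(\beta_i)\le(\pi_0+C\delta_n+\varepsilon)\,d\beta_i$$
for all of them, outside an event of probability $\sum_iC/(\varepsilon^2d\beta_i)\le C/(\varepsilon^3r)$.

If $R\ge r$, some $\beta_i$ lies between $e^{C_1\delta_n}qR/d$ and $1+\varepsilon$ times that number. Then (A.1) gives $\mathrm{FDP}\le q\pi_0+C(\varepsilon+\delta_n)$. Rescale $\varepsilon$, and absorb the term $d^{-10}$ from $\mathbb P(\mathcal A^c)$ into $C/(\varepsilon^3r)$.

Integrating over $\varepsilon$ also gives
$$\mathbb E\big[(\mathrm{FDP}-q\pi_0)_+\mathbf 1\{R\ge r\}\big]\le C(\delta_n+r^{-1/3})+\eta_n.\tag{A.2}$$

(ii) Let $j\in\mathcal B$. Every $E$ in (2.1) contains some $k$ with $|\Theta_{jk}|\ge C_*\lambda$. On $\mathcal A$, this $k$ has $T_{jk}\ge(C_*/(2r_0)-C)\sqrt L$, and all bootstrap variances are at most $3$. A union bound gives $\alpha_j\le d^{-2}\le q/(dL)$ when $C_*$ is large. Thus $\mathcal B\subset\hat S^+$ and $R\ge|\mathcal B|$. Now apply (i) and (A.2) with $r=|\mathcal B|$.

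(iii) When $R\ge L$, use the proof of (i) with $r=L$. When $R<L$, a false discovery on $\mathcal A$ forces $Q(e^{C_1\delta_n}q/(dL))\ge1$. This has probability at most $C/L$ by Lemma A.3. ∎

### A.2. Ancillary lemmas for Theorem 4.2

**Lemma A.1.** *There are events $\mathcal A\subset\mathcal A_0$, with $\mathbb P(\mathcal A_0^c)\le d^{-10}$ and $\mathbb P(\mathcal A^c)\le\eta_n+d^{-10}$, such that, uniformly in the indices:*

*(a) on $\mathcal A_0$, $\hat\Omega_{jk}=\Omega_{jk}+O(\lambda)$, and for $k\in N_{0j}$ the quantities $T^*_{jk},|z_{jk}|,\rho_{jk}$ are $O(\sqrt L)$ and differ by $O(L/\sqrt n)$;*

*(b) on $\mathcal A$, $T_{jk}=(1+O(\lambda))T^*_{jk}+O(\zeta)$;*

*(c) on $\mathcal A$, $n^{-1}\sum_i\hat Y_{i,jk}\hat Y_{i,jl}=\Omega_{kl}+\Omega_{jk}\Omega_{jl}+O(s\lambda)$.*

*Proof.* A sum of $n$ independent centered variables with bounded $\psi_{1/2}$ norms has $L^m$ norm at most $C(\sqrt{nm}+m^2)$ for $m\ge2$ [11, Lemma 2.1].

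Put $Y_{i,jk}=Z_{ij}Z_{ik}-\Omega_{jk}$. Let $\mathcal A_0$ be the event that the sample averages of all
$$X_{ij}X_{ik},\quad Z_{ij}X_{ik},\quad Z_{ij}Z_{ik},\quad X_{ij}^4,\quad Z_{ij}^4,\quad Y_{i,jk}Y_{i,jl}$$
are within $C\lambda$ of their means. Take $m=20L$ and use $L^3\le n$. Markov's inequality and a union bound give $\mathbb P(\mathcal A_0^c)\le d^{-10}$. Part (a) follows. Let $\mathcal A$ be the intersection of $\mathcal A_0$ with the event in Assumption 4.1.

For (b), set $h_j=\hat\Theta_j-\Theta_j$ and $v_j=\hat\Sigma\Theta_j-e_j$, so that $\|v_j\|_\infty\le C\lambda$. Then
$$\hat\Theta_j^\top(\hat\Sigma\hat\Theta_k-e_k)=\Theta_j^\top v_k+e_j^\top h_k+\big[h_j^\top v_k+v_j^\top h_k+h_j^\top\hat\Sigma h_k\big].$$
The bracket is $O(s\lambda^2)$, because
$$|h_j^\top\hat\Sigma h_k|\le C\|h_j\|_2\|h_k\|_2+C\lambda\|h_j\|_1\|h_k\|_1$$
and $s\lambda\le1$. The first two terms are $O(\sqrt s\lambda)$, and $\hat\Theta_j^\top\hat\Sigma_j=1+O(\sqrt s\lambda)$. Hence, including the case $j=k$,
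$$\hat\Theta^{\rm d}_{jk}=\Theta_{jk}-\Theta_j^\top v_k+O(s\lambda^2)=\sqrt{\Theta_{jj}\Theta_{kk}}\,(2\Omega_{jk}-\hat\Omega_{jk})+O(s\lambda^2).$$
Standardizing gives (b).

For (c), the empirical $L^4$ norm of $(h_j^\top X_i)_i$ is at most $C\|h_j\|_1=O(s\lambda)$. So $\hat Y_{\cdot,jk}-Y_{\cdot,jk}$ has empirical $L^2$ norm $O(s\lambda)$. Finally, $\mathbb E[Y_{i,jk}Y_{i,jl}]=\Omega_{kl}+\Omega_{jk}\Omega_{jl}$. ∎

The next lemma is known; part (b) follows from [1]. We include its short proof.

**Lemma A.2.** *For square integrable functions,*

*(a) $\operatorname{Var}\sum_kf_k(Z_k)\le\kappa\sum_k\operatorname{Var}f_k(Z_k)$;*

*(b) $\operatorname{Var}f(Z)\le\kappa^2\sum_l\mathbb E\operatorname{Var}(f(Z)\mid Z_k,\,k\ne l)$.*

*Proof.* (a) Let $f_{k,m}$ be the Hermite component of $f_k$ of degree $m$. Then
$$\operatorname{Cov}(f_k(Z_k),f_l(Z_l))=\sum_{m\ge1}\Omega_{kl}^m\langle f_{k,m},f_{l,m}\rangle.$$
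By the Schur product theorem, each entrywise power of $\Omega$ has operator norm at most $\kappa$.

(b) Write $Z=(\Omega^{1/2}\otimes I)g$ with $g$ standard normal. Let $P_l$ be the orthogonal projection onto $(\Omega^{-1/2}e_l)\otimes\mathbb R^n$. Conditioning on $(Z_k)_{k\neq l}$ is conditioning on $(I-P_l)g$, which acts on the $m$th Wiener chaos as $(I-P_l)^{\otimes m}$. For $m\ge1$,
$$\sum_l\big(I-(I-P_l)^{\otimes m}\big)\succeq\Big(\sum_lP_l\Big)\otimes I^{\otimes(m-1)},\qquad\sum_lP_l\succeq\kappa^{-1}\Omega^{-1}\otimes I\succeq\kappa^{-2}I .$$
Sum over $m$. ∎

**Lemma A.3.** *For $\alpha\in[d^{-2},1-a/2]$, $\mathbb EQ(\alpha)=(1+O(\delta_n))d_0\alpha$ and $\operatorname{Var}Q(\alpha)\le Cd\alpha$.*

*Proof.* Write $u_j=u_j(\alpha)$. By Lemma A.1(a),
$$G_j(u_j+C\zeta)-d^{-10}\le\mathbb P(M_j\ge u_j)\le G_j(u_j-C\zeta)+d^{-10}.$$
Lemma B.1 now gives the mean.

The number of $k\in N_{0j}$ with $|z_{jk}|>u_j$ has mean $\Lambda=2|N_{0j}|\bar\Phi(u_j)$. Its variance is at most $\kappa\Lambda$, by Lemma A.2(a) with $n=1$. The second moment inequality gives $\alpha\ge\Lambda/(\kappa+\Lambda)$, so $\Lambda\le C\alpha$. Consequently, for $j\in\mathcal H_0$ and $k\in N_{0j}$,
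$$\mathbb P(\rho_{jk}\ge u_j)\le2\bar\Phi(u_j-C\zeta)+d^{-10}\le C\alpha/d.\tag{A.3}$$

Fix $l\in[d]$. Let $Q_l$ be the count $Q=Q(\alpha)$ computed after discarding all $\rho_{jk}$ with $l\in\{j,k\}$. It does not depend on $Z_l$, and
$$0\le Q-Q_l\le D_l:=\sum_{k\in N_{0l}}\big[\mathbf 1\{l\in\mathcal H_0,\ \rho_{lk}\ge u_l\}+\mathbf 1\{k\in\mathcal H_0,\ \rho_{lk}\ge u_k\}\big].$$
Given $Z_l$, the vectors $(Z_k)_{k\in N_{0l}}$ keep their joint law, and the $k$th summand is a function of $Z_k$. By rotation invariance, its conditional mean does not depend on $Z_l$, so it is at most $C\alpha/d$ by (A.3). Lemma A.2(a), applied conditionally, gives $\mathbb ED_l^2\le C\alpha$. Lemma A.2(b) then yields
$$\operatorname{Var}Q\le\kappa^2\sum_l\mathbb ED_l^2\le Cd\alpha.\qquad∎$$

### A.3. Proof of Theorem 4.4

Take any sequence of admissible models. Fix $a\in(0,1/4)$, an integer $r\ge1$ and $\gamma\in(0,a/10)$. All $o(1)$ terms below refer to $n\to\infty$ with these fixed. They are uniform in $q\in[a,1-a]$ and in the node indices. In this subsection, $C$ does not depend on $r$ or $\gamma$.

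Let $G_*(u)=1-\exp(-2d\bar\Phi(u))$, and note that $|(\log G_*)'(u)|\le1+u$ for $u\ge0$. For a symmetric array $A$ with entries in $[0,\infty]$, define
$$K(\alpha;A)=\#\{j:G_*(A_{jk})\le\alpha\text{ for at least }k_\tau\text{ indices }k\ne j\},$$
$$R(q;A)=\max\{0\le i\le d:K(qi/d;A)\ge i\}.$$
Both are nondecreasing in each argument. Write $R^*(q)=R(q;T^*)$. By Lemma A.4, on $\mathcal A$,
$$R^*(qe^{-\gamma})\le R\le R^*(qe^{\gamma}).\tag{A.4}$$

Call $q$ *stable* if $\min\{R^*(\cdot),r+1\}$ is constant on $[qe^{-5\gamma},qe^{5\gamma}]$. For each sample, this function has at most $r+1$ jumps. Hence $\omega(q)=\mathbb P(q\text{ is not stable})$ satisfies
$$\int_a^{1-a}\omega(q)\,dq\le10\gamma(r+1).\tag{A.5}$$

**Reduction to single non-edges.** Let $\mathcal P=\{(j,k):j\in\mathcal H_0,\ k\in N_{0j}\}$, abbreviate $R^*=R^*(q)$, and put
$$\mathcal F_{jk}=\mathcal A_0\cap\{q\text{ is stable},\ 1\le R^*\le r,\ G_*(T^*_{jk})\le qe^\gamma R^*/d\}.$$
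Suppose that $\mathcal A$ holds, $q$ is stable and $1\le R\le r$. Then $R=R^*$ by (A.4). If $j\in\mathcal H_0$ is selected, Lemma A.4 gives $k_\tau$ indices $k$ with $G_*(T^*_{jk})\le qe^\gamma R/d$. At least one of them lies in $N_{0j}$. Therefore
$$\mathbb E[\mathrm{FDP}\,\mathbf 1\{R\le r\}]\le\sum_{(j,k)\in\mathcal P}\mathbb E\frac{\mathbf 1_{\mathcal F_{jk}}}{R^*}+\omega(q)+o(1).\tag{A.6}$$

**Resampling one statistic.** Fix $(j,k)\in\mathcal P$, write $z=z_{jk}$, and define $\bar u$ by $2\bar\Phi(\bar u)=r/d^2$. By Lemma A.1(a), for large $n$, on $\mathcal F_{jk}$,
$$2\bar\Phi(|z|)\le qe^{2\gamma}R^*/d^2,\quad\text{and hence}\quad|z|\ge\bar u.\tag{A.7}$$

With $w=Z_j/\|Z_j\|_2$, define
$$Z_m(x)=Z_m+\Omega_{km}(x-z)w,\qquad m\in[d],\ x\in\mathbb R .$$
Given $Z_j$, the variable $z$ is standard normal, and it is jointly Gaussian and uncorrelated with $Z(0)$. So $z$ is independent of $Z(0)$. Moreover $Z_j(x)=Z_j$, $Z(z)=Z$, and $Z(x)$ is a function of $(Z(0),x)$. Thus $Z(x)$ has the law of $Z$ given $z=x$.

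Let $y$ be an independent variable with the law of $|z|$ given $|z|\ge\bar u$, and put $z'=\operatorname{sign}(z)y$. Then $Z(z')$ is independent of $|z|$, and has the law of $Z$ given $|z|\ge\bar u$. Compute the array $T^*$ from $Z(z')$, replace its entries $(j,k)$ and $(k,j)$ by $\infty$, and call the result $T'$. Put $R'=R(qe^{3\gamma};T')$.

By Lemma A.5, $\mathbb P(\mathcal F_{jk},\,R'\ne R^*)=o(d^{-2})$. The variable $2\bar\Phi(|z|)$ is uniform and independent of $R'$. Using (A.7), and then monotonicity in the array,
$$\begin{aligned}\mathbb E\frac{\mathbf 1_{\mathcal F_{jk}}}{R^*}&\le\mathbb E\frac{\mathbf 1\{1\le R'\le r,\ 2\bar\Phi(|z|)\le qe^{2\gamma}R'/d^2\}}{R'}+o(d^{-2})\\&\le\frac{qe^{2\gamma}}{d^2}\,\mathbb P(R'\le r)+o(d^{-2})\\&\le\frac{qe^{2\gamma}}{d^2}\,\mathbb P\big(R^*(qe^{3\gamma})\le r\ \big|\ |z_{jk}|\ge\bar u\big)+o(d^{-2}).\end{aligned}$$
Let $\Xi=\#\{(j,k)\in\mathcal P:|z_{jk}|\ge\bar u\}$. The sum in (A.6) is then at most
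$$qe^{2\gamma}r^{-1}\,\mathbb E\big[\Xi\,\mathbf 1\{R^*(qe^{3\gamma})\le r\}\big]+o(1).\tag{A.8}$$

**Removing the conditioning.** We have $\mathbb E\Xi\le r\pi_0$. On $\mathcal A_0$ we also have $\Xi\ge Q(\alpha)$, where
$$\alpha=\min_{j\in\mathcal H_0}G_j(\bar u+C\zeta)=(1+o(1))r/d$$
by Lemma A.4. Lemma A.3 therefore gives
$$\mathbb E(\Xi-r\pi_0)_+\le\mathbb E(r\pi_0-\Xi)_+\le C\sqrt r+o(1).$$
Together with (A.4), this bounds (A.8) by $qe^{2\gamma}\pi_0\mathbb P(R\le r)+Cr^{-1/2}+o(1)$.

For the complementary event, (A.2) gives
$$\mathbb E[\mathrm{FDP}\,\mathbf 1\{R>r\}]\le q\pi_0\mathbb P(R>r)+Cr^{-1/3}+o(1).$$
Add the two bounds and use (A.5):
$$\limsup_n\int_0^1(\mathrm{FDR}(q)-q\pi_0)_+\,dq\le2a+C\gamma r+Cr^{-1/3}.$$
Let $\gamma\to0$, then $r\to\infty$, and then $a\to0$. ∎

### A.4. Ancillary lemmas for Theorem 4.4

**Lemma A.4.** *Let $J=\{u:a/(2d)\le G_*(u)\le1-a/2\}$. Uniformly over $j\in\mathcal H_0$ and $u\in J$, $G_j(u)=(1+o(1))G_*(u)$. For large $n$, on $\mathcal A$, for all $j\in[d]$ and $\alpha\in[a/d,1-a]$,*
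$$G_*(T^*_{j,(k_\tau)})\le e^{-\gamma}\alpha\ \Longrightarrow\ \alpha_j\le\alpha\ \Longrightarrow\ G_*(T^*_{j,(k_\tau)})\le e^{\gamma}\alpha .$$

*Proof.* On $J$ we have $L\le u^2\le4L+C$ and $G_*(u)\asymp d\,e^{-u^2/2}/\sqrt L$. Fix $j$ and $E$ with $|E|\ge d-k_\tau$. Let $E'=\{k\in E:|\Omega_{jk}|\le1/L\}$, so that $|E\setminus E'|\le\kappa L^2$.

On $\mathcal A$, all bootstrap variances are at most $1+\sigma_0^2+o(1)\le1+\sigma_0$. Hence
$$0\le\frac{\hat G_{j,E}(u)-\hat G_{j,E'}(u)}{G_*(u)}\le\frac{CL^{5/2}}d\exp\frac{\sigma_0u^2}{2(1+\sigma_0)}\le CL^{5/2}d^{-\frac{1-\sigma_0}{1+\sigma_0}}\to0 .$$

Let $W$ be centered Gaussian with covariance $(\Omega_{kl})_{k,l\in E'}$. The bootstrap covariance on $E'$ differs from this by $O(s\lambda+L^{-2})$ entrywise. So Lemma B.2 gives $\hat G_{j,E'}(u)=(1+o(1))G_W(u)$.

Next compare $W$ with independent coordinates by (B.1). Splitting the entries of $\Omega$ at $1/L$,
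$$\big|G_W(u)-1+(1-2\bar\Phi(u))^{|E'|}\big|\le C\sum_{k\ne l}|\Omega_{kl}|e^{-\frac{u^2}{1+|\Omega_{kl}|}}\le CdL^2e^{-\frac{u^2}{1+\sigma_0}}+Cd^{3/2}e^{-u^2}.$$
Both terms are $o(G_*(u))$, and $|E'|=(1-o(1))d$. Thus $G_W(u)$ and $\hat G_{j,E}(u)$ are both $(1+o(1))G_*(u)$, uniformly. The choice $E=N_{0j}$ proves the first claim.

Suppose $T^*_{j,(k_\tau)}\ge u:=G_*^{-1}(e^{-\gamma}\alpha)$. Then every $E$ in (2.1) has $\max_{k\in E}T_{jk}\ge u-C\zeta$, so $\alpha_j\le(1+o(1))e^{-\gamma}\alpha\le\alpha$.

Suppose instead $T^*_{j,(k_\tau)}<u:=G_*^{-1}(e^{\gamma}\alpha)$. Then $\alpha_j\ge\hat G_{j,E_j^{(k_\tau)}}(u+C\zeta)=(1+o(1))e^\gamma\alpha>\alpha$. ∎

**Lemma A.5.** *Uniformly over $(j,k)\in\mathcal P$, $\mathbb P(\mathcal F_{jk},\,R'\ne R^*)=o(d^{-2})$.*

*Proof.* Let $b_{lm}=\Omega_{jl}\Omega_{km}+\Omega_{jm}\Omega_{kl}$, and let $\hat\Omega(x)$ be computed from $Z(x)$. On $\mathcal A_0$ we have $\langle Z_l,w\rangle/\sqrt n=\Omega_{jl}+O(\lambda)$. Expanding the inner product gives, for $|x|\le C\sqrt L$,
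$$\sqrt n\,\hat\Omega_{lm}(x)=\sqrt n\,\hat\Omega_{lm}+(x-z)b_{lm}+O(L/\sqrt n).\tag{A.9}$$
The remainder is $o(L^{-1/2})$.

Call a pair $\{l,m\}\ne\{j,k\}$ of distinct nodes *sensitive* if $|b_{lm}|>L^{-1/8}$. Since $\sum_{l,m}b_{lm}^2\le4\kappa^2$, the number $m_0$ of sensitive pairs is $O(L^{1/4})$. Put $h=L^{-2/5}$, and let $\mathcal G$ be the event that

- $|z|,|z'|\le\bar u+h$, and
- $|T^*_{lm}-\bar u|>4h$ for every sensitive pair.

We first show that $\mathbb P(\mathcal G^c\mid|z|\ge\bar u)\to0$. The first requirement fails with conditional probability at most $2e^{-\bar uh}\to0$.

For the second, fix $x$ with $|x|\in[\bar u,\bar u+h]$. Given $z=x$, the array $\hat\Omega$ has the unconditional law of $\hat\Omega(x)$. By (A.9), outside an event of probability $d^{-10}$,
$$\sqrt n\,\hat\Omega_{lm}(x)=\sqrt n(\hat\Omega_{lm}-b_{lm}\hat\Omega_{jk})+xb_{lm}+o(h).$$
The first term is a normalized sum of i.i.d. Gaussian quadratic forms with bounded third moments. If $B$ is the symmetric matrix of the form, each summand has variance $2\|\Omega^{1/2}B\Omega^{1/2}\|_F^2\ge\kappa^{-2}$. The Berry–Esseen theorem gives
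$$\mathbb P(|T^*_{lm}-\bar u|\le4h\mid z=x)\le Ch.$$
Since $m_0h\to0$, the assertion follows. By (A.7), $\mathbb P(\mathcal F_{jk}\setminus\mathcal G)=o(d^{-2})$.

It remains to show that $R'=R^*$ on $\mathcal F_{jk}\cap\mathcal G$ for large $n$. Let $T^\circ$ be $T^*$ with the entries $(j,k)$ and $(k,j)$ replaced by $\infty$. On $\mathcal F_{jk}$, this replacement leaves $K(\alpha;\cdot)$ unchanged for all $\alpha\ge qe^\gamma R^*/d$. Together with stability, this gives
$$R(q';T^\circ)=R^*\qquad\text{for }q'\in[qe^\gamma,qe^{5\gamma}].\tag{A.10}$$

Now $|z-z'|\le h$. By (A.9), the finite entries of $T^\circ$ and $T'$ differ by $o(L^{-1/2})$ at pairs that are not sensitive, and by at most $3h$ at sensitive pairs. All thresholds $G_*^{-1}(\alpha)$ with $a/d\le\alpha\le L/d$ lie within $O(L^{-1/2}\log L)=o(h)$ of $\bar u$. So no sensitive entry crosses any of them. Therefore, for $1\le i\le L$,
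$$K(qe^{2\gamma}i/d;T^\circ)\le K(qe^{3\gamma}i/d;T')\le K(qe^{4\gamma}i/d;T^\circ).$$
For $L<i\le d$, the second inequality holds with $2m_0$ added on the right.

The first inequality at $i=R^*$ gives $R'\ge R^*$. The second inequality and (A.10) exclude $R^*<R'\le L$. If $R'>L$, put $i=R'-2m_0$. For large $n$ we have $i\ge e^{-\gamma}R'>r$, and
$$K(qe^{5\gamma}i/d;T^\circ)\ge K(qe^{4\gamma}R'/d;T^\circ)\ge i.$$
This again contradicts (A.10). ∎

## Appendix B. Proofs of Cramér-type comparison bounds

We may assume that covariance matrices are nonsingular. Otherwise add $\eta I$, renormalize if unit variances are required, and let $\eta\downarrow0$; the maxima have no atoms.

Let $W=W_\theta$ be centered Gaussian with covariance $\Sigma(\theta)=(1-\theta)\Sigma^V+\theta\Sigma^U$. For unit variances, Plackett's identity [19] reads
$$-\frac{d}{d\theta}G_{W}(t)=\sum_{j<k}(\Sigma^U_{jk}-\Sigma^V_{jk})\sum_{a,b=\pm1}ab\,\phi_2(t;ab\,\Sigma_{jk}(\theta))\,m_{jk}^{ab},\tag{B.1}$$
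where
$$\phi_2(t;\varrho)=\frac{e^{-t^2/(1+\varrho)}}{2\pi\sqrt{1-\varrho^2}},\qquad m^{ab}_{jk}=\mathbb P\big(|W_l|<t\ \ \forall l\ne j,k\ \big|\ aW_j=bW_k=t\big).$$

### B.1. Proof of Theorem 3.1

Write $\Delta=\Delta_\infty>0$, $\ell=\log(2d)$ and $\beta=\max\{\sqrt{\ell/\Delta},\,2(1+t)\}$. Let
$$F(x)=\beta^{-1}\log\sum_j(e^{\beta x_j}+e^{-\beta x_j}),\qquad\psi(y)=(1+e^{-\beta y})^{-1}.$$
These satisfy $\|x\|_\infty\le F(x)\le\|x\|_\infty+\ell/\beta$, $\sum_j|\partial_jF|\le1$, $\sum_{j,k}|\partial_{jk}F|\le2\beta$ and $|\psi''|\le\beta\psi'$.

Set $H(\theta)=\mathbb E\psi\big(F(W_\theta)-t+\tfrac32\beta\Delta(1-\theta)\big)$. Gaussian integration by parts gives
$$H'(\theta)\le\tfrac\Delta2\,\mathbb E[|\psi''|+2\beta\psi']-\tfrac32\beta\Delta\,\mathbb E\psi'\le0 .$$
Let $\chi$ be standard logistic and $\varepsilon=\ell/\beta+\frac32\beta\Delta$. The inequality $H(1)\le H(0)$ implies
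$$\mathbb EG_U(t-\chi/\beta)\le\mathbb EG_V(t-\varepsilon-\chi/\beta).\tag{B.2}$$

Since $\mathbb P(|\chi|>y)\le2e^{-y}$, we have $\mathbb E|\chi|\le2$, $\mathbb E\chi^2\le4$, and $\mathbb Ee^{v|\chi|}\le e^{4v}$ for $0\le v\le1/2$. By Lemma B.1, the right side of (B.2) is at most $G_V(t)e^{(1+t)(\varepsilon+4/\beta)}$. By the same lemma and Jensen's inequality, the left side is at least
$$G_U(t)\,\mathbb E e^{-(1+t+|\chi|/\beta)|\chi|/\beta}\ge G_U(t)\,e^{-2(1+t)/\beta-4/\beta^2}.$$
Hence
$$\log\frac{G_U(t)}{G_V(t)}\le(1+t)(\varepsilon+8/\beta)\le(1+t)\{15\sqrt{\Delta\ell}+3\Delta(1+t)\}.$$
Exchanging $U$ and $V$ completes the upper bound.

For the lower bound we use an equicorrelated pair, as in [21, Example 2.3]. Let $V_j=g_0$ and $U_j=\sqrt{1-\Delta}\,g_0+\sqrt\Delta\,g_j$, with $g_0,\dots,g_d$ i.i.d. standard normal. The variable
$$M=\min\{\max_{j\ge1}\operatorname{sign}(g_0)g_j,\ \sqrt L\}$$
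is independent of $g_0$, and $\mathbb EM\ge\frac34\sqrt L$ for large $d$.

Put $x=(t-\sqrt\Delta M)/\sqrt{1-\Delta}$. In the stated range of $t$, we have $x\ge0$ and $\mathbb Ex\le t+t\Delta-\frac34\sqrt{\Delta L}\le t-\frac12\sqrt{\Delta L}$. Convexity of $\bar\Phi$ on $[0,\infty)$ gives
$$G_U(t)\ge2\mathbb E\bar\Phi(x)\ge2\bar\Phi(t)+\phi(t)\sqrt{\Delta L}\ge G_V(t)\big(1+\tfrac12t\sqrt{\Delta L}\big).\qquad∎$$

### B.2. Proof of Theorem 3.2

Put $x=2\bar\Phi(t)$, $\nu=2/(1+\sigma_0)\in(1,2)$ and $\mu=\sigma_0/(1+\sigma_0)$. Direct integration and Mills' ratio give
$$\int_{-\sigma_0}^{\sigma_0}\phi_2(t;\varrho)\,d\varrho\asymp\int_0^{\sigma_0}\phi_2(t;\varrho)\,d\varrho\asymp\frac{e^{-t^2/(1+\sigma_0)}}{(1+t)^2}\asymp x^\nu\log^{-\mu}(e/x).\tag{B.3}$$
Let $m(t)$ be the supremum of the $m^{ab}_{jk}$ over $\theta$, the signs, and the pairs with $\Sigma^U_{jk}\ne\Sigma^V_{jk}$. Integrating (B.1),
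$$|G_U(t)-G_V(t)|\le C\Delta_0\,x^\nu\log^{-\mu}(e/x)\,m(t).\tag{B.4}$$

*First rate.* Each such pair lies within one block, so $m(t)\le(1-x)^{p-1}$. Also $G_V(t)\ge1-(1-x)^p$. Put $y=px$, and note that $\log(ep)\le(1+\log_+y)\log(e/x)$. The relative error is therefore at most
$$C\Delta_0\,p^{-\nu}\log^{-\mu}(ep)\cdot\frac{y^\nu e^{-y}(1+\log_+y)^\mu}{\min(1,y)}.$$
The last factor is bounded because $\nu>1$.

*Second rate.* Decompose $W=W'+W''$, where $W''=\mathbb E[W\mid W_j,W_k]$ is independent of $W'$. Anderson's inequality gives $m^{ab}_{jk}\le\mathbb P(\|W'\|_\infty\le t)$. Moreover $\|W''\|_\infty$ is bounded by the length of a standard normal vector in $\mathbb R^2$. Hence
$$m^{ab}_{jk}\le C\,\mathbb P(\|W\|_\infty\le t+1).$$
Sudakov's inequality gives $\mathbb E\|W\|_\infty\ge2c_1\sqrt L$ with $c_1=c_1(\sigma_0)>0$. If $t+1\le c_1\sqrt L$, Gaussian concentration gives $m(t)\le Cd^{-c}$. Otherwise $x^{\nu-1}\le Cd^{-c}$. In both cases, divide (B.4) by $G_V(t)\ge x$.

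*Lower bound.* Let $1\le k\le p$ and $V\sim N(0,I_{p+k})$. Let $U$ consist of $k$ pairs with correlation $\sigma_0$ and $p-k$ single coordinates, these $p$ blocks being independent. Then $\Delta_0=2k$. Choose $t$ with $x=1/p$.

For a correlated pair, let $c_t=\mathbb P(|U_1|>t,|U_2|>t)-x^2$. Since $\mathbb P(U_1>t,U_2>t)\ge\int_0^{\sigma_0}\phi_2(t;\varrho)\,d\varrho$, (B.3) gives $c_t\ge cp^{-\nu}\log^{-\mu}(ep)$ for large $p$. Finally,
$$G_V(t)-G_U(t)=(1-x)^{p-k}\big[((1-x)^2+c_t)^k-(1-x)^{2k}\big]\ge c\,k\,c_t.\qquad∎$$

### B.3. Ancillary lemmas

Both lemmas use Nazarov's argument [18]. The second follows [21].

**Lemma B.1.** *If $W$ is centered Gaussian with all variances at least $1$, then $G_W(x)\le e^{(1+y)(y-x)}G_W(y)$ for $y\ge0$ and $x\le y$.*

*Proof.* Write $W_j=\langle v_j,g\rangle$ with $g$ standard normal and $\sigma_j=\|v_j\|_2\ge1$. For $t>0$, consider the polytope $\{g:\|W\|_\infty\le t\}$. Classify the points outside it by the face whose relative interior contains their nearest point. The classes are disjoint and have total measure $G_W(t)$.

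The class of the facet $\{\pm W_j=t\}$ has measure $\bar\Phi(t/\sigma_j)m_j$, where $m_j=\mathbb P(|W_l|<t\ \forall l\ne j\mid W_j=t)$. Since $\phi(u)\le(1+u)\bar\Phi(u)$,
$$-G_W'(t)=2\sum_j\sigma_j^{-1}\phi(t/\sigma_j)m_j\le(1+t)G_W(t).$$
Integrate, noting that $G_W=1$ on $(-\infty,0]$. ∎

**Lemma B.2.** *Let $V$ have unit variances and correlations bounded in absolute value by $\sigma_0<1$. If $\Delta_\infty\le c(\sigma_0)$, then for all $t\ge0$,*
$$|\log(G_U(t)/G_V(t))|\le C(\sigma_0)\,\Delta_\infty(1+t)^2 .$$

*Proof.* Standardizing the coordinates of $U$ changes $\|U\|_\infty$ by a factor $1+O(\Delta_\infty)$, whose effect is covered by Lemma B.1. So assume that $U$ has unit variances and correlations at most $(1+\sigma_0)/2$ in absolute value.

Apply the classification above to $W_\theta$, and consider the face $\{aW_j=bW_k=t\}$. Put $\varrho=ab\,\Sigma_{jk}(\theta)$. The class of this face is obtained by adding $xav_j+ybv_k$, with $x,y\ge0$, to its points. Its measure is therefore at least
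$$(1-\varrho^2)\,\phi_2(t;\varrho)\,m^{ab}_{jk}\int_0^\infty\!\!\int_0^\infty e^{-t(x+y)-(x+y)^2/2}\,dx\,dy\ge\frac{c\,\phi_2(t;\varrho)\,m^{ab}_{jk}}{(1+t)^2}.$$
Summing over these disjoint classes and using (B.1) gives $|\frac d{d\theta}G_W(t)|\le C\Delta_\infty(1+t)^2G_W(t)$. Integrate over $\theta\in[0,1]$. ∎
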